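\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}

\def\R{\mathbb{R}}
\def\G{\mathcal{G}}
\def\V{\mathcal{V}}
\def\C{\mathcal{C}}
\def\H{\mathcal{H}}
\def\N{\mathcal{N}}
\def\T{\mathcal{T}}
\def\Z{\mathcal{Z}}
\def\tr{\operatorname{tr}}
\def\view{{\sf View}}

\title{\LARGE \bf Affine Structure of Analytic Costs That Can Be Minimized Privately Without an Honest Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which costs a network of $n$ agents can minimize exactly while revealing only the minimizer. The adversary is passive, computationally unbounded, and corrupts up to $t\geq n/2$ agents. There is no trusted setup. We consider real-analytic families of costs in $m$ variables whose aggregate has a unique critical point, a nondegenerate minimum, and whose minimizers fill an open set. If the agents draw their costs from one family, $n>m(m+7)/2$, and the network is $(t+1)$-connected, we prove a dichotomy. When the private parts of the costs are affine up to a change of coordinates, zero-sum masking is perfectly private outside a null set of inputs. For every other family, no exact protocol has a finite privacy loss in KL-divergence, even with real-valued messages and infinitely many rounds. If the agents have different families, privacy forces all but $m(m+7)/2$ of them to be affine in common coordinates. We also give necessary and sufficient conditions for scalar problems with at least four agents, and for linearly parametrized quadratic costs with private linear terms.
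\end{abstract}

\begin{IEEEkeywords}
privacy; distributed optimization; secure multiparty computation
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

Agents that jointly minimize the sum of their costs must learn the minimizer. Ideally, a coalition of them should learn nothing else about the other agents' costs. Gupta and Chopra~\cite{gc}, building on the function sharing of Gade and Vaidya~\cite{gv}, approached this ideal for the \emph{affine} parts of the costs. Their zero-sum masks bound the privacy loss, measured in KL-divergence, against any coalition that is not a vertex cut. The coalition may be a majority and may have unlimited computing power. The restriction to affine parts is presented as a relaxation in~\cite{gc}, and again in~\cite{ggcv}. The latter also masks higher-degree coefficients, but then discloses their sums, which the minimizer does not determine.

In this paper, we show that the restriction belongs to the problem itself. For analytic costs drawn from a common family, under the assumptions stated below, the affine families are the only ones for which any exact protocol has such a guarantee against half of the agents.

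Differentially private protocols~\cite{hmv,ntc} also limit what the minimizer reveals, and therefore give up exactness. Wang and Nedi\'c~\cite{wn} combine exact convergence with a finite privacy budget, for pairs of costs whose gradients agree near the minimizer. Li et al.~\cite{lghc} bound leakage from below by what the output itself discloses, and Yu et al.~\cite{yghl} study leakage bounds for order-based and robust aggregates. Our question is when leakage \emph{beyond} the output can be avoided.

Secure multiparty computation answers the corresponding question in several discrete settings. With an honest majority, every function on a finite domain can be computed privately~\cite{bgw}. The closest precedent for our result is the zero-one law of Chor and Kushilevitz~\cite{ck}: a Boolean function is private against half of the parties exactly when it is an exclusive-or of local bits. Two-party functions on finite domains were characterized for perfect privacy in~\cite{kush,beaver} and for vanishing leakage in~\cite{kmr,mpr}. Countable domains are studied in~\cite{cgk}. These results do not treat continuous inputs, convergence in the limit, or a privacy loss that is merely finite. Moreover, the simplest obstruction in that literature is absent here. If three corners of a rectangle of inputs have the same minimizer, so does the fourth, because the stationarity condition is additive.

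We use two standard ideas from this literature: partitioning the agents into two sides~\cite{ck,ci}, and the product, or cut-and-paste, structure of transcripts~\cite{kush,bjks}. The new step is to apply the product structure twice, to fixed and to random inputs. The two resulting identities differ by a Jacobian, which contains the determinant of the aggregate Hessian. The final passage to affine structure resembles the Pitman--Koopman--Darmois theorem on sufficient statistics~\cite{koopman}.

\subsection{Summary of Our Contribution}

Let the costs be analytic in $x\in\R^m$ and in the private parameters. Let the aggregate have a unique critical point, a nondegenerate minimum, and let the possible minimizers fill an open set. Suppose that $t\geq n/2$ and that the network is $(t+1)$-connected.
\begin{enumerate}
\item \emph{One family} (Theorem~\ref{thm:main}, the main result). If $n>m(m+7)/2$, an exact private protocol exists if and only if
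\[
h_i(x)=\phi_i(x)+a_i^T\psi(x)+\text{const},
\]
where $\phi_i$ and $\psi$ are public and the components of $\psi$ are functionally independent. In that case privacy is perfect outside a null set. Otherwise the privacy loss of every exact protocol is infinite. For regularized linear and logistic regression, $n\geq5$ suffices in every dimension.

\item \emph{Different families} (Theorem~\ref{thm:general}). Privacy forces this form, with one $\psi$, on all but $m(m+7)/2$ agents, however large $n$ is.

\item \emph{Two further classifications.} For $m=1$ and $n\geq4$ agents that all influence the minimizer, privacy is possible exactly when all agents but one have this form (Theorem~\ref{thm:scalar}). For linearly parametrized quadratics with private linear terms, it is possible exactly when the problem splits into blocks in each of which at most one agent has private curvature (Theorem~\ref{thm:quad}).
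\end{enumerate}
In each negative case, approximate protocols cannot make both their error and their leakage tend to zero (Corollary~\ref{cor:approx}). The positive directions adapt the masks of~\cite{gc}. Our contribution is the converses.

\section{Notation and Preliminaries}
\label{sec:not}

The network is an undirected graph $\G$ on $\V=\{1,\ldots,n\}$ with private links, and $\N_i$ is the set of neighbors of $i$. We call $\G$ \emph{$(t+1)$-connected} if it stays connected after the removal of any set of at most $t$ agents. Throughout, $t\leq n-1$.

The symbols $\nabla$ and $\nabla^2$ refer to derivatives in the decision variable $x$. For a positive definite matrix $H$, the formula
\[
\langle\Delta,\Delta'\rangle_H=\tr(H^{-1}\Delta H^{-1}\Delta')
\]
defines an inner product on the symmetric $m\times m$ matrices, and
\begin{equation}
\partial_s\partial_{s'}\log\det(H+s\Delta+s'\Delta')\big|_{s=s'=0}
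=-\langle\Delta,\Delta'\rangle_H .
\label{eqn:logdet}
\end{equation}

``Analytic'' means real-analytic, and ``null'' refers to Lebesgue measure. A nonzero analytic function on a connected open set vanishes only on a null set. Hence an analytic matrix attains its maximal rank on an open dense set with null complement.

\subsection{Problem Formulation}
\label{sec:prob}

Let $X\subseteq\R^m$ and $\Theta_i\subseteq\R^{p_i}$ be open and connected. Agent $i$ has the cost $h_i(\cdot\,;\theta_i)$, where the analytic function $h_i:X\times\Theta_i\to\R$ is public and $\theta_i$ is private. A \emph{profile} is a point $\theta\in\Theta=\prod_i\Theta_i$, and $\theta_S=(\theta_i)_{i\in S}$. Two assumptions hold throughout.

\begin{assumption}
\label{as:min}
For every profile, $\sum_i h_i(\cdot\,;\theta_i)$ has exactly one critical point $x^*(\theta)\in X$. This point is its minimizer, and the Hessian there is positive definite.
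\end{assumption}

\begin{assumption}
\label{as:open}
The set $x^*(\Theta)$ has nonempty interior.
\end{assumption}

Assumption~\ref{as:min} holds if the aggregate is strongly convex on $\R^m$. Individual costs need not be convex. By the implicit function theorem, $x^*$ is analytic. Assumption~\ref{as:open} excludes, for example, problems whose solution is known in advance.

A \emph{protocol} is a finite or countably infinite sequence of messages sent along edges in a fixed order. Blank messages allow this to model adaptive schedules. The agents have independent random seeds, so there is no trusted setup. Each message is a Borel function of its sender's parameter, seed and previously received messages. Seeds and messages lie in standard Borel spaces.

The \emph{view} $\view_\C(\theta)$ of a coalition $\C$ consists of its parameters, its seeds, and all messages it sends or receives. The protocol is \emph{exact} if, for every $\theta$, each agent obtains $x^*(\theta)$ almost surely by applying a fixed Borel function to its view. This includes iterative algorithms whose estimates converge almost surely.

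Two profiles are \emph{$\C$-compatible} if $\theta_\C=\theta'_\C$ and $x^*(\theta)=x^*(\theta')$.

\begin{definition}
\label{def:priv}
A protocol is \emph{perfectly $t$-private} if there is a null set $\Z\subset\Theta$ such that $\view_\C(\theta)$ and $\view_\C(\theta')$ have the same distribution whenever $|\C|\leq t$ and $\theta,\theta'\notin\Z$ are $\C$-compatible. It is \emph{weakly $t$-private} if, with the same quantifiers, no event of the view has probability at least $1/2$ under $\theta$ and probability $0$ under $\theta'$.
\end{definition}

Weak privacy is deliberately undemanding. It follows from a bound of the kind used in~\cite{gc,ggcv},
\[
D_{KL}(\view_\C(\theta)\,\|\,\view_\C(\theta'))\leq\epsilon\,\text{dist}(\theta,\theta')^2
\]
for compatible pairs, with any finite $\epsilon$ and any finite distance. It also follows from total variation distance below $1/2$, or from $(\epsilon,\delta)$-differential privacy on compatible pairs with $\delta<1/2$.

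\begin{definition}
\label{def:aff}
A set $W\subseteq\V$ is \emph{jointly affine} if there is an analytic map $\psi:X\to\R^d$, $0\leq d\leq m$, whose Jacobian has rank $d$ somewhere, such that for all $i\in W$,
\begin{equation}
h_i(x;\theta_i)=\phi_i(x)+a_i(\theta_i)^T\psi(x)+c_i(\theta_i)
\label{eqn:aff}
\end{equation}
for some functions $\phi_i$, $a_i$ and $c_i$.
\end{definition}

Near almost every point, $\psi$ extends to a coordinate system, and the private parts are affine in it. The case $\psi(x)=x$ is that of~\cite{gc}.

A \emph{tangent function} of agent $i$ is a function $x\mapsto\partial h_i(x;\theta_i)/\partial\theta_i^j$, for some $\theta_i$ and some coordinate $j$. Differentiating, or integrating along paths in $\Theta_i$, shows that \eqref{eqn:aff} holds if and only if all tangent functions of $i$ lie in the span of $1,\psi_1,\ldots,\psi_d$.

We need the product structure of transcripts in the following form.

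\begin{lemma}
\label{lem:ind}
Partition $\V$ into $A$ and $B$. Let $Y_A$ and $Y_B$ be independent random elements that determine the parameters and seeds of the respective sides. Let $\tau$ be the sequence of messages between the sides. Then $Y_A$ and $Y_B$ are conditionally independent given $\tau$. A random vector that is almost surely a function of $(Y_A,\tau)$, and also of $(Y_B,\tau)$, is almost surely a function of $\tau$.
\end{lemma}
\begin{IEEEproof}
Each message in $\tau$ is a function of the earlier ones and of one of $Y_A,Y_B$. Conditioning on such a function preserves conditional independence. By induction, for bounded $f,f'$ and every $r$,
\[
\mathbb{E}[f(Y_A)f'(Y_B)|\tau_{\leq r}]
=\mathbb{E}[f(Y_A)|\tau_{\leq r}]\,\mathbb{E}[f'(Y_B)|\tau_{\leq r}].
\]
Martingale convergence gives the same identity for $\tau$. A vector as in the last claim is conditionally independent of itself given $\tau$, and hence conditionally constant.
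\end{IEEEproof}

\section{Private Distributed Optimization}
\label{sec:pm}

Suppose that $\V\setminus\{j\}$ is jointly affine for some agent $j$, whose own cost may be arbitrary. The protocol below uses the masks of~\cite{gc}, drawn uniformly from a compact group in place of a Gaussian distribution. Let $\mathbb{K}=(\R/\mathbb{Z})^{2d}$ and $\iota(a)=(a,\sqrt2\,a)\bmod1$. The map $\iota:\R^d\to\mathbb{K}$ is an injective homomorphism with a Borel inverse on its image. Write $a_i=a_i(\theta_i)$ for $i\neq j$, and $a_j=0$.
\begin{enumerate}
\item Every agent $i$ sends an independent uniform $r_{ik}\in\mathbb{K}$ to each $k\in\N_i$, and computes
\[
y_i=\iota(a_i)+\sum_{k\in\N_i}(r_{ki}-r_{ik}).
\]
\item The values $y_i$, $i\neq j$, are flooded through the network. Agent $j$ recovers $\bar a=\sum_i a_i$ from $\sum_i y_i=\iota(\bar a)$.
\item Agent $j$ minimizes $h_j+\sum_{i\neq j}\phi_i+\bar a^T\psi$ and floods the result.
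\end{enumerate}
The function in Step 3 differs from the aggregate cost by a constant, so the protocol is exact.

\subsection{Privacy Analysis}
\label{sec:pa}

\begin{lemma}
\label{lem:sum}
Let $\G$ be $(t+1)$-connected and $|\C|\leq t$. For arbitrary summands $a_1,\ldots,a_n$, the distribution of the messages seen by $\C$ in Steps 1--2 depends only on $(a_i)_{i\in\C}$ if $j\notin\C$. It depends only on $(a_i)_{i\in\C}$ and $\bar a$ if $j\in\C$.
\end{lemma}
\begin{IEEEproof}
Let $\H=\V\setminus\C$, and condition on the $r_{ik}$ on edges that meet $\C$. The remaining $r_{ik}$ enter $(y_i)_{i\in\H}$ through a continuous homomorphism into the zero-sum subgroup of $\mathbb{K}^{\H}$. This homomorphism is onto because $\H$ has a spanning tree. Hence $(y_i)_{i\in\H}$ is uniform subject to
\[
\sum_{i\in\H}y_i=\iota(\bar a)-\sum_{i\in\C}y_i .
\]
If $j\in\H$, then $y_j$ is withheld, and the other honest values are independent and uniform.
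\end{IEEEproof}

\begin{theorem}
\label{thm:suff}
If $\G$ is $(t+1)$-connected and $\V\setminus\{j\}$ is jointly affine, the above protocol is perfectly $t$-private.
\end{theorem}
\begin{IEEEproof}
Let $\Z$ be the set of profiles for which $D\psi(x^*(\theta))$ has rank less than $d$. By Assumption~\ref{as:open}, $\Z\neq\Theta$, so $\Z$ is null by analyticity. Outside $\Z$, the equation
\[
\nabla h_j(x^*;\theta_j)+\sum_{i\neq j}\nabla\phi_i(x^*)+D\psi(x^*)^T\bar a=0
\]
determines $\bar a$ from $x^*$ and $\theta_j$. Thus, when $j\in\C$, compatible profiles have the same $\bar a$. Lemma~\ref{lem:sum} now covers Steps 1--2 for every $\C$ with $|\C|\leq t$, and Step 3 discloses only $x^*$.
\end{IEEEproof}

\subsection{Necessity of the Affine Structure}
\label{sec:nec}

We now consider arbitrary protocols. For $S\subseteq\V$, define on $X\times\prod_{i\in S}\Theta_i$
\begin{align*}
g_S&=\sum_{i\in S}\nabla h_i, & H_S&=\sum_{i\in S}\nabla^2h_i,\\
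P_S&=\partial g_S/\partial\theta_S, & Q_S&=\partial H_S/\partial\theta_S .
\end{align*}
Let $M_S$ be the linear map $\xi\mapsto(P_S\xi,Q_S\xi)$. Its columns are pairs $(\nabla f(x),\nabla^2f(x))$, where $f$ is a tangent function. Let $\rho(S)\leq\bar\rho(S)$ be the maximal ranks of $P_S$ and $M_S$. We call $S$ \emph{flat} if $\rho(S)=\bar\rho(S)$.

A point $(x,\theta_S)$ is \emph{generic for $S$} if both maximal ranks are attained there. At such a point, $S$ is flat if and only if $Q_S$ vanishes on $\ker P_S$. At a profile $\theta$, all these objects are evaluated at $x=x^*(\theta)$, and $H=H_\V$.

A set $R$ \emph{controls} at a profile if $P_R$ has rank $m$ there. Since $Dx^*=-H^{-1}P_\V$, Assumption~\ref{as:open} and Sard's theorem show that $\V$ controls at some profile. Choosing $m$ independent columns gives a controlling set of at most $m$ agents. The implicit function theorem, applied to $g_\V=0$, gives the following fact.
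\begin{itemize}
\item[(F)] If $R$ controls at $\theta^\circ$, then every pair $(x,\theta_{\V\setminus R})$ near $(x^*(\theta^\circ),\theta^\circ_{\V\setminus R})$ comes from a profile with minimizer $x$ at which $R$ controls.
\end{itemize}

The next lemma is the central step. It concerns changes that each side can make to its Hessian without changing its gradient at the minimizer.

\begin{lemma}
\label{lem:orth}
Suppose that an exact, weakly $t$-private protocol exists. Partition $\V$ into $A$ and $B$ with $|A|,|B|\leq t$. Let $A$ control at $\theta^\circ$, and let $P_B$ have constant rank near $(x^*(\theta^\circ),\theta_B^\circ)$. Then, at $\theta^\circ$,
\[
\langle Q_A\xi,\,Q_B\zeta\rangle_H=0
\quad\text{for all }\xi\in\ker P_A,\ \zeta\in\ker P_B .
\]
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: Coordinates.} We work near $\theta^\circ$. Let $r$ be the rank of $P_B$. Split $\theta_A=(u,\omega)$ with $u\in\R^m$, and $\theta_B=(v,\nu)$ with $v\in\R^r$. Choose the splittings and a coordinate projection $\pi:\R^m\to\R^r$ so that
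\[
D_A=\partial g_A/\partial u
\quad\text{and}\quad
D_B=\partial(\pi g_B)/\partial v
\]
are invertible. If $r=0$, omit $v$ and read $\det D_B$ as $1$.

For $z=(x,s)\in\R^m\times\R^r$, let $v(z,\nu)$ solve $\pi g_B(x;v,\nu)=s$. The matrices $P_B$ and $\pi P_B$ both have rank $r$, so they have the same kernel. Therefore $g_B(x;v(z,\nu),\nu)$ does not depend on $\nu$. Call it $\gamma(z)$, and let $u(z,\omega)$ solve $g_A(x;u,\omega)=-\gamma(z)$. By Assumption~\ref{as:min}, the profile
\begin{equation}
\theta(z,\omega,\nu)=\big(u(z,\omega),\,\omega,\,v(z,\nu),\,\nu\big)
\label{eqn:chart}
\end{equation}
has minimizer $x$. The profile in turn determines $z=(x^*,\pi g_B(x^*;\theta_B))$ smoothly, and the dimensions agree. So $(z,\omega,\nu)$ are coordinates on an open box around $\theta^\circ$. Let $U$ and $U'$ be the $u$- and $v$-factors of this box.

\emph{Step 2: The Jacobian.} Fix $\omega$ and $\nu$. The map $z\mapsto(x,v)$ has absolute Jacobian $1/|\det D_B|$. At fixed $v$, the equation $g_A+g_B=0$ gives $\partial u/\partial x=-D_A^{-1}H$. Hence
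\begin{equation}
J(z,\omega,\nu):=\Big|\det\frac{\partial(u,v)}{\partial z}\Big|
=\frac{\det(H_A+H_B)}{|\det D_A|\,|\det D_B|}.
\label{eqn:jac}
\end{equation}
Here $H_A$ and $D_A$ depend only on $(z,\omega)$, while $H_B$ and $D_B$ depend only on $(z,\nu)$.

At fixed $z$, the velocities of $\theta_A$ produced by varying $\omega$ are exactly the vectors of $\ker P_A$. The same holds for $\nu$ and $\ker P_B$. By \eqref{eqn:logdet} and \eqref{eqn:jac}, the mixed derivative of $\log J$ in the directions corresponding to $\xi$ and $\zeta$ is $-\langle Q_A\xi,Q_B\zeta\rangle_H$.

Suppose that this number is nonzero. Then there are nearby values $\omega_0,\omega_1,\nu_0,\nu_1$ and a closed ball $Z$ of positive radius such that, with $J_{ab}(z)=J(z,\omega_a,\nu_b)$,
\begin{equation}
J_{00}(z)J_{11}(z)\neq J_{01}(z)J_{10}(z)\quad\text{for all }z\in Z,
\label{eqn:cross}
\end{equation}
and all profiles $\theta^{ab}(z)=\theta(z,\omega_a,\nu_b)$ lie in the box. These properties survive small changes of the four values. By Fubini's theorem, we may therefore assume that the slice of the exceptional set $\Z$ at each $(\omega_a,\nu_b)$ is null. Then, for almost every $z\in Z$, none of the four profiles is in $\Z$.

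Let $\Lambda^z_{ab}$ be the law of the transcript $\tau$ between $A$ and $B$ under $\theta^{ab}(z)$. Put $\Lambda^z=\sum_{a,b}\Lambda^z_{ab}$. Since the spaces are standard Borel, there are jointly measurable densities $p_{ab}(z,\tau)$ of $\Lambda^z_{ab}$ with respect to $\Lambda^z$.

\emph{Step 3: First experiment.} Fix $z\in Z$, draw independent fair bits $a$ and $b$, and run the protocol on $\theta^{ab}(z)$. By \eqref{eqn:chart}, the parameters of $A$ depend only on $a$, and those of $B$ only on $b$. By Lemma~\ref{lem:ind}, the bits are independent given $\tau$. Their posterior is proportional to $p_{ab}$, so
\begin{equation}
p_{00}\,p_{11}=p_{01}\,p_{10}\qquad\Lambda^z\text{-almost everywhere}.
\label{eqn:first}
\end{equation}

\emph{Step 4: Second experiment.} Draw the bits as before and, independently, draw $(u,v)$ uniformly from $U\times U'$. Run the protocol on $(u,\omega_a,v,\nu_b)$. The two sides again start independent, so $a$ and $b$ are independent given $\tau$.

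Now $z=(x^*,s)$ is random. By exactness both sides compute $x^*$, so it is a function of $\tau$ by Lemma~\ref{lem:ind}. Both sides can then compute
\[
s=\pi g_B(x^*;\theta_B)=-\pi g_A(x^*;\theta_A),
\]
so $s$ is also a function of $\tau$. Consequently $a$ and $b$ are independent given $(z,\tau)$.

On the event $z\in Z$, the change of variables \eqref{eqn:jac} shows that the joint law of $(a,b,z,\tau)$ is a constant multiple of
\[
J_{ab}(z)\,p_{ab}(z,\tau)\,\Lambda^z(d\tau)\,dz .
\]
Its $(z,\tau)$-marginal is equivalent to $\Lambda^z(d\tau)\,dz$, because $J_{ab}>0$. Thus, for almost every $z\in Z$ and $\Lambda^z$-almost every $\tau$,
\begin{equation}
J_{00}J_{11}\,p_{00}\,p_{11}=J_{01}J_{10}\,p_{01}\,p_{10}.
\label{eqn:second}
\end{equation}

\emph{Step 5: Conclusion.} Choose $z$ for which \eqref{eqn:second} holds and the four profiles avoid $\Z$. Relations \eqref{eqn:cross}--\eqref{eqn:second} force $p_{01}p_{10}=0$ almost everywhere. The event $E=\{p_{01}=0\}$ therefore satisfies
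\[
\Lambda^z_{01}(E)=0,\qquad\Lambda^z_{10}(E^c)=0 .
\]
Both sides see $\tau$. If $\Lambda^z_{00}(E)\geq1/2$, weak privacy fails for the $A$-compatible pair $\theta^{00},\theta^{01}$. Otherwise $\Lambda^z_{00}(E^c)>1/2$, and it fails for the $B$-compatible pair $\theta^{00},\theta^{10}$. Either case is a contradiction.
\end{IEEEproof}

We next turn equality of ranks into affine structure.

\begin{lemma}
\label{lem:flat}
Let $S$ and $W$ be disjoint, and suppose that $\bar\rho(S\cup\{i\})=\rho(S)$ for all $i\in W$. Then $W$ is jointly affine with $d=\rho(S)$, and $\psi_1,\ldots,\psi_d$ can be taken to be tangent functions of agents in $S$.
\end{lemma}
\begin{IEEEproof}
Fix $\theta_S$ and a ball $O\subseteq X$ on which $d$ columns of $P_S$ are independent. Let $\psi_1,\ldots,\psi_d$ be the corresponding tangent functions. Let $f$ be any tangent function of $i\in W$. The rank of $M_{S\cup\{i\}}$ never exceeds $d$, so on $O$,
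\[
\nabla f=\sum_k\lambda_k(x)\nabla\psi_k,\qquad
\nabla^2f=\sum_k\lambda_k(x)\nabla^2\psi_k,
\]
with the same coefficients in both sums. The first equation determines the $\lambda_k$ and shows that they are smooth. Differentiating it and subtracting the second gives
\[
\sum_k\nabla\psi_k\,(\nabla\lambda_k)^T=0 .
\]
Since the $\nabla\psi_k$ are independent, every $\lambda_k$ is constant. So $f-\sum_k\lambda_k\psi_k$ is constant on $O$, and by analyticity on $X$.
\end{IEEEproof}

\begin{theorem}
\label{thm:general}
Let $t\geq n/2$. If an exact, weakly $t$-private protocol exists on some graph, then there is a jointly affine set that omits at most $m(m+7)/2$ agents.
\end{theorem}
\begin{IEEEproof}
We may assume $n>m(m+7)/2$, which implies $n\geq4m+1$. Choose a set $R$ with $|R|\leq m$ that controls somewhere. By (F), there is a profile at which $R$ controls and which is generic for every subset of $\V\setminus R$. We work at this profile.

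The columns of $M_{\V\setminus R}$ lie in a space of dimension $m(m+3)/2$. Choose $T\subseteq\V\setminus R$ of at most this size such that $M_T$ has the same range as $M_{\V\setminus R}$. Put $W_1=\V\setminus(R\cup T)$.

We claim that every $S\subseteq W_1$ with $|S|\leq m+1$ is flat. Let $\zeta\in\ker P_S$ and $\Delta=Q_S\zeta$. The pair $(0,\Delta)$ is in the range of $M_T$, so $\Delta\in Q_T(\ker P_T)$. Since $P_T$ has $m$ rows, its kernel is spanned by vectors with at most $m+1$ nonzero entries. Let $\xi$ be such a vector, supported on the agents $S'\subseteq T$ with $|S'|\leq m+1$.

As $n\geq4m+1$, there is a partition with
\[
A\supseteq R\cup S',\quad B\supseteq S,\quad
|A|=\lceil n/2\rceil,\quad|B|=\lfloor n/2\rfloor .
\]
The set $A$ controls. The matrix $P_B$ has maximal, and hence locally constant, rank. Lemma~\ref{lem:orth}, applied to $\xi$ and $\zeta$ extended by zeros, gives $\langle Q_T\xi,\Delta\rangle_H=0$. Thus $\Delta$ is orthogonal to $Q_T(\ker P_T)$, which contains $\Delta$. So $\Delta=0$, proving the claim.

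Choose $S_0\subseteq W_1$ with $|S_0|\leq m$ and $\rho(S_0)=\rho(W_1)$. For $i\in W_1\setminus S_0$, the claim gives
\[
\bar\rho(S_0\cup\{i\})=\rho(S_0\cup\{i\})=\rho(S_0).
\]
By Lemma~\ref{lem:flat}, $W_1\setminus S_0$ is jointly affine. It omits at most $m+m(m+3)/2+m=m(m+7)/2$ agents.
\end{IEEEproof}

The agents \emph{share a family} if the sets $\Theta_i$ coincide and
\[
h_i(x;\theta_i)=q_i(x)+\ell(x;\theta_i)
\]
for one analytic $\ell$ and public analytic $q_i$. In learning problems, $\ell$ is the loss, $\theta_i$ is a local data set, and $q_i$ is a regularizer.

\begin{theorem}
\label{thm:main}
Let the agents share a family, let $t\geq n/2$, and let $\G$ be $(t+1)$-connected. Assume one of the following:
\begin{itemize}
\item[(i)] $n>m(m+7)/2$;
\item[(ii)] $n\geq4k+1$, and some set of $k$ agents controls at a profile in which all other agents hold the same parameter.
\end{itemize}
Then the following are equivalent:
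\begin{itemize}
\item[(a)] an exact, weakly $t$-private protocol exists;
\item[(b)] an exact, perfectly $t$-private protocol exists;
\item[(c)] $\V$ is jointly affine.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Theorem~\ref{thm:suff} gives (c)$\Rightarrow$(b), and (b)$\Rightarrow$(a) is immediate. Assume (a). All agents have the same tangent functions, so it suffices to find a nonempty jointly affine set. Under (i), Theorem~\ref{thm:general} provides one.

Under (ii), let $R$ be the controlling set. The ranks $\rho(S)$ and $\bar\rho(S)$ depend only on $|S|$, and $\rho(S)=m$ when $|S|\geq k$. By Lemma~\ref{lem:flat}, it suffices to show that a set of $k+1$ agents is flat.

Partition $\V$ into $A\supseteq R$ and $B$, of sizes $\lceil n/2\rceil\geq2k+1$ and $\lfloor n/2\rfloor\geq k+1$. Choose $S\subseteq A\setminus R$ and $S'\subseteq B$, each of size $k+1$. By (ii) and (F), there is a profile that is generic for $S$, has $\theta_{S'}=\theta_S$, and at which $R$ controls. There $P_{S'}=P_S$ and $Q_{S'}=Q_S$, so $P_B$ has rank $m$.

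For $\xi\in\ker P_S$, apply Lemma~\ref{lem:orth} to $\xi$ and its copy on $S'$. This gives $\langle Q_S\xi,Q_S\xi\rangle_H=0$. Hence $Q_S\xi=0$, and $S$ is flat.
\end{IEEEproof}

When the families differ, Theorem~\ref{thm:suff} shows that exceptional agents can occur. In two settings we can say exactly which exceptions are allowed.

\begin{theorem}
\label{thm:scalar}
Let $m=1$, $n\geq4$, $t\geq n/2$, and let $\G$ be $(t+1)$-connected. Suppose that every agent has a nonconstant tangent function. An exact, weakly $t$-private protocol exists if and only if $\V\setminus\{j\}$ is jointly affine for some $j$. In that case a perfectly $t$-private one exists.
\end{theorem}
\begin{IEEEproof}
Sufficiency is Theorem~\ref{thm:suff}. For necessity, some single agent controls at some profile. Since $\rho(\{i\})=1$ for all $i$, fact (F) shows that every agent controls at some profile. Given a pair $S$, apply (F) to an agent outside $S$. This gives a profile generic for $S$, and by analyticity such profiles are open and dense. Fix a profile generic for all pairs.

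If two disjoint pairs were both not flat, we could put them on opposite sides of a partition with sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Both sides would control, and Lemma~\ref{lem:orth} would make a product of two nonzero scalars vanish. So any two non-flat pairs intersect. They therefore all contain one agent $j$, or they form a triangle.

Let $\T_i$ be the span of $1$ and the tangent functions of $i$. If $\{i,i'\}$ is flat, Lemma~\ref{lem:flat}, applied in both orders, shows that $\T_i=\T_{i'}$ and that this space has dimension two. Conversely, these two properties imply flatness.

In the triangle case, a fourth agent forms a flat pair with each vertex of the triangle. The three vertices then have the same two-dimensional space, which is a contradiction. So all pairs avoiding some agent $j$ are flat. The spaces $\T_i$, $i\neq j$, thus equal one space $\operatorname{span}(1,\psi)$.
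\end{IEEEproof}

For the second setting, let $X=\R^m$ and
\begin{equation}
h_i(x)=\tfrac12x^T(L_i+\Delta_i)x+\alpha_i^Tx .
\label{eqn:quad}
\end{equation}
The symmetric matrix $L_i$ and a linear space $\mathcal U_i$ of symmetric matrices are public. The private pair $(\Delta_i,\alpha_i)$ ranges over a connected open subset of $\mathcal U_i\times\R^m$ that contains a point with $\Delta_i=0$. Put $L=\sum_iL_i$, which is positive definite by Assumption~\ref{as:min}.

\begin{theorem}
\label{thm:quad}
Consider the costs \eqref{eqn:quad}, with $t\geq n/2$ and a $(t+1)$-connected graph. An exact, weakly $t$-private protocol exists if and only if
\begin{equation}
\Delta L^{-1}\Delta'=0\quad\text{for all }\Delta\in\mathcal U_i,\ \Delta'\in\mathcal U_j,\ i\neq j .
\label{eqn:dec}
\end{equation}
In that case a perfectly $t$-private one exists, with $\Z=\emptyset$.
\end{theorem}
\begin{IEEEproof}
After a linear change of $x$, we may assume $L=I$.

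For necessity, put $i$ and $j$ on opposite sides of a partition with sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Every agent controls at every profile. The variation $(\Delta,-\Delta x^*)$ of agent $i$'s parameter lies in $\ker P_{\{i\}}$ and changes its Hessian by $\Delta$. The same holds for $j$ and $\Delta'$. By Lemma~\ref{lem:orth} and \eqref{eqn:logdet},
\[
\partial_s\partial_{s'}\log\det(I+s\Delta+s'\Delta')=0
\]
for all small $s,s'$. We finish with a classical trace argument for the Craig--Sakamoto theorem~\cite{craig}. The coefficient of $s^2s'^2$ in the logarithm must vanish. It equals
\[
-\|\Delta\Delta'\|_F^2-\tfrac12\tr\big((\Delta\Delta')^2\big)
\leq-\tfrac12\|\Delta\Delta'\|_F^2 ,
\]
where $\|\cdot\|_F$ is the Frobenius norm. Hence $\Delta\Delta'=0$.

For sufficiency, let $E_i$ be the sum of the ranges of the matrices in $\mathcal U_i$. By \eqref{eqn:dec} these spaces are mutually orthogonal. Enlarge $E_1$ so that they form an orthogonal decomposition of $\R^m$, with projections $\Pi_i$. With $\bar\alpha=\sum_j\alpha_j$, stationarity reads
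\[
(I+\Delta_i)\Pi_ix^*=-\Pi_i\bar\alpha\qquad\text{for each }i .
\]
Use independent runs of Steps 1--2 to deliver $\Pi_i\bar\alpha$ to each agent $i$, who then floods $\Pi_ix^*$. The sum delivered to $i$ is a function of $\Delta_i$ and $x^*$. Lemma~\ref{lem:sum} therefore gives perfect privacy.
\end{IEEEproof}

Take $L=I$, let $\mathcal U_i$ be spanned by $e_ie_i^T$ for $i\leq m$, and let $\mathcal U_i=\{0\}$ otherwise. Privacy is then possible, although none of the first $m$ agents belongs to a jointly affine set. So the bound in Theorem~\ref{thm:general} cannot be lowered below $m$.

The negative results extend to approximate solutions.

\begin{corollary}
\label{cor:approx}
Suppose that no exact, weakly $t$-private protocol exists for given families and a given graph. Then there is $\eta>0$ such that no protocol has both of the following properties:
\begin{enumerate}
\item at every profile, each agent's output is within $\eta$ of $x^*$ with probability at least $1-\eta$;
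\item for $|\C|\leq t$, the views at $\C$-compatible profiles are within $\eta$ in total variation.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Otherwise, interleave independent runs of such protocols with $\eta=2^{-k-2}$, $k\geq1$. By the Borel--Cantelli lemma, each agent's outputs converge to $x^*$ almost surely. The combined views at compatible profiles are within $1/4$ in total variation. The combined protocol is thus exact and weakly $t$-private.
\end{IEEEproof}

Standard tools show that the condition $t\geq n/2$ cannot be dropped. Let $t<n/2$, let $\G$ be $(t+1)$-connected, and let $x^*$ be uniformly continuous on a bounded $\Theta$. Every finite function can then be computed with perfect privacy, using~\cite{bgw} over private channels emulated along disjoint paths~\cite{ddwy}. As in private approximation~\cite{fimnsw}, we randomize to hide rounding errors. At stage $k\geq1$, publish a uniformly shifted grid of mesh $2^{-k}$, and privately compute the cell containing the minimizer of a rounded profile. For fine enough rounding, this is the cell of $x^*(\theta)$ except with probability $2^{-k-3}$. The cells converge to $x^*$, and compatible views are within $1/4$ in total variation.

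\section{Illustration}
\label{sec:illus}

Throughout this section, $t\geq n/2$ and $\G$ is $(t+1)$-connected.

\emph{Weighted averages.} The example in~\cite{gc} has the costs $(x-x_i)^2$ with private $x_i$, which are jointly affine. Now give the agents private weights $w_i>0$, so that, up to constants, $h_i(x)=\frac12w_ix^2+\alpha_ix$. For two agents, the coordinates of Lemma~\ref{lem:orth} are
\[
\alpha_1=-s-w_1x,\qquad\alpha_2=s-w_2x,
\]
and $J=w_1+w_2$. Taking each weight in $\{1,2\}$ gives
\[
J_{00}J_{11}=2\cdot4\neq3\cdot3=J_{01}J_{10},
\]
which is \eqref{eqn:cross}. By Theorem~\ref{thm:quad}, for every $n\geq2$, one private weight can be protected and two cannot. Computing the market price in economic dispatch, with quadratic costs and no capacity limits, is a problem of this form.

\emph{Regression.} Let $q_i$ be a ridge penalty, and let
\[
\ell(x;w,y)=\tfrac12(w^Tx-y)^2
\quad\text{or}\quad
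\ell(x;w)=\log(1+e^{-w^Tx}),
\]
with unrestricted private data. When all agents hold $w=0$ (and $y=1$), the tangent functions include nonzero multiples of all $m$ coordinates. So one agent controls, and condition (ii) of Theorem~\ref{thm:main} holds with $k=1$ when $n\geq5$. For $w\neq0$ there are tangent functions that are not affine in $x$. Modulo constants, the tangent functions therefore span more than $m$ dimensions. Hence, for $n\geq5$ and every $m$, neither problem has an exact protocol with finite privacy loss.

\emph{Location estimates.} Let $\ell(x;\theta)=\varrho(x-\theta)$ and $q_i=0$, where $\varrho$ is analytic on $\R$, has a minimum, and satisfies $\varrho''>0$. The family is jointly affine exactly when the translates of $\varrho''$ are proportional, that is, when $\varrho''(y)=ce^{by}$. By Theorem~\ref{thm:scalar}, for $n\geq4$ the only private estimators of this kind are, up to an additive constant,
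\[
\frac1n\sum_i\theta_i
\qquad\text{and}\qquad
-\frac1b\log\Big(\frac1n\sum_ie^{-b\theta_i}\Big),\quad b\neq0 .
\]
The pseudo-Huber and log-cosh estimators are excluded.

\emph{Exponential families.} The negative log-likelihood of a full exponential family has the form \eqref{eqn:aff}, with $\psi$ the natural parameter and $a_i$ the sufficient statistic. Under the assumptions of Section~\ref{sec:prob}, its maximum likelihood estimate can be computed with perfect privacy.

\section{Concluding Remarks}
\label{sec:dis}

We have characterized the analytic cost families, shared by sufficiently many agents and satisfying Assumptions~\ref{as:min} and~\ref{as:open}, that can be minimized exactly and privately on a $(t+1)$-connected network with $t\geq n/2$. They are the families whose private parts are affine in suitable coordinates, and one masked sum solves them. For the other families, more rounds, more noise and more links cannot make the privacy loss finite. One must disclose more than the minimizer, accept an inexact answer, or change the trust or computational model.

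Two questions remain open here. For different non-quadratic families with $m\geq2$, our necessary and sufficient conditions do not meet: the largest possible number of exceptional agents is only shown to lie between $m$ and $m(m+7)/2$. Also, the classification does not cover non-smooth costs or active constraints.

\begin{thebibliography}{99}

\bibitem{gc} N. Gupta and N. Chopra, ``Privacy of agents' costs in peer-to-peer distributed optimization,'' arXiv:1905.00733, 2019.

\bibitem{gv} S. Gade and N. H. Vaidya, ``Private learning on networks,'' arXiv:1612.05236, 2016.

\bibitem{ggcv} N. Gupta, S. Gade, N. Chopra, and N. H. Vaidya, ``Preserving statistical privacy in distributed optimization,'' arXiv:2004.01312, 2020.

\bibitem{hmv} Z. Huang, S. Mitra, and N. Vaidya, ``Differentially private distributed optimization,'' arXiv:1401.2596, 2014.

\bibitem{ntc} E. Nozari, P. Tallapragada, and J. Cort\'es, ``Differentially private distributed convex optimization via functional perturbation,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 5, 2018.

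\bibitem{wn} Y. Wang and A. Nedi\'c, ``Tailoring gradient methods for differentially private distributed optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 69, 2024.

\bibitem{lghc} Q. Li, J. S. Gundersen, R. Heusdens, and M. G. Christensen, ``Privacy-preserving distributed processing: Metrics, bounds, and algorithms,'' arXiv:2009.01098, 2020.

\bibitem{yghl} W. Yu, J. S. Gundersen, R. Heusdens, and Q. Li, ``When is distributed nonlinear aggregation private? Optimality and information-theoretical bounds,'' arXiv:2601.13001, 2026.

\bibitem{bgw} M. Ben-Or, S. Goldwasser, and A. Wigderson, ``Completeness theorems for non-cryptographic fault-tolerant distributed computation,'' in \emph{Proc. STOC}, 1988.

\bibitem{ck} B. Chor and E. Kushilevitz, ``A zero-one law for Boolean privacy,'' \emph{SIAM J. Discrete Math.}, vol. 4, 1991.

\bibitem{kush} E. Kushilevitz, ``Privacy and communication complexity,'' \emph{SIAM J. Discrete Math.}, vol. 5, 1992.

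\bibitem{beaver} D. Beaver, ``Security, fault tolerance, and communication complexity in distributed systems,'' Ph.D. thesis, Harvard University, 1990; arXiv:2101.12143.

\bibitem{kmr} R. K\"unzler, J. M\"uller-Quade, and D. Raub, ``Secure computability of functions in the IT setting with dishonest majority and applications to long-term security,'' in \emph{Proc. TCC}, 2009.

\bibitem{mpr} H. K. Maji, M. Prabhakaran, and M. Rosulek, ``Complexity of multi-party computation problems: The case of 2-party symmetric secure function evaluation,'' in \emph{Proc. TCC}, 2009.

\bibitem{cgk} B. Chor, M. Ger\'eb-Graus, and E. Kushilevitz, ``Private computations over the integers,'' \emph{SIAM J. Comput.}, vol. 24, 1995.

\bibitem{ci} B. Chor and Y. Ishai, ``On privacy and partition arguments,'' \emph{Inf. Comput.}, vol. 167, 2001.

\bibitem{bjks} Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, ``An information statistics approach to data stream and communication complexity,'' \emph{J. Comput. Syst. Sci.}, vol. 68, 2004.

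\bibitem{koopman} B. O. Koopman, ``On distributions admitting a sufficient statistic,'' \emph{Trans. Amer. Math. Soc.}, vol. 39, 1936.

\bibitem{craig} A. T. Craig, ``Note on the independence of certain quadratic forms,'' \emph{Ann. Math. Statist.}, vol. 14, 1943.

\bibitem{ddwy} D. Dolev, C. Dwork, O. Waarts, and M. Yung, ``Perfectly secure message transmission,'' \emph{J. ACM}, vol. 40, 1993.

\bibitem{fimnsw} J. Feigenbaum, Y. Ishai, T. Malkin, K. Nissim, M. J. Strauss, and R. N. Wright, ``Secure multiparty computation of approximations,'' \emph{ACM Trans. Algorithms}, vol. 2, 2006.

\end{thebibliography}

\end{document}
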